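\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}

\begin{document}

\title{A short proof of the bidiagonal factorization of the inverse of a Bernstein--Vandermonde matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Marco and Mart\'{\i}nez which factors the inverse of a Bernstein--Vandermonde matrix with nodes $0<x_1<\cdots<x_{n+1}<1$ into explicit bidiagonal and diagonal matrices. Each pivot of the Neville elimination is obtained as one value of a polynomial given in factored form, and a single two-term identity yields both the lower and the upper factors. The proof of the factorization uses no determinants, divided differences or total positivity, and it quotes no earlier result.
\end{abstract}

\section{Introduction}

Polynomial curves in Computer Aided Geometric Design are usually stored by their coefficients in the {\it Bernstein basis}. Finding these coefficients from the values at $n+1$ nodes means solving a linear system whose matrix $A$ is called a {\it Bernstein--Vandermonde matrix}. For nodes $0<x_1<\cdots<x_{n+1}<1$, Marco and Mart\'{\i}nez [8, Theorem 3.3] proved that $A^{-1}$ is a product of $2n$ bidiagonal matrices and one diagonal matrix, and they found all the entries in closed form. Their formulae solve the system in $O(n^2)$ operations.

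The purpose of this paper is to prove that theorem, with all its formulae, by a simpler argument. The idea is as follows. After $j-1$ steps of elimination, a row $i\ge j$ is a combination of evaluations at $x_{i-j+1},\ldots,x_i$ which annihilates the first $j-1$ Bernstein polynomials. To find its value on the $j$th polynomial we may therefore add to that polynomial any combination of the earlier ones. We choose the combination so that the sum vanishes at all these nodes except $x_i$. Only one term survives, and it is the pivot. The other coefficients and entries of the row are never computed.

We know of two earlier routes to the theorem. The proof in [8] relies on the strict total positivity of $A$, on the theory of Neville elimination of Gasca and Pe\~na [5, 6], in which the pivots are quotients of minors, and on the evaluation of two families of minors by means of the Vandermonde determinant. The second route writes $A$ as an ordinary Vandermonde matrix with nodes $x_i/(1-x_i)$, multiplied on each side by a diagonal matrix; the effect of such scalings on bidiagonal factorizations is studied by Mainar, Pe\~na and Rubio [7]. One then needs the factorization of the Vandermonde matrix, which was derived from Newton's formula and divided differences by Bj\"orck and Pereyra [2], and from complete symmetric functions by Oru\c{c} and Phillips [10]. The lower factors in [2] differ from those of Neville elimination (see [9]), so in that approach diagonal matrices must also be moved through the product before returning to the original nodes.

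Some ingredients of our proof are classical. The column operations are the Bernstein form of the passage between the power and Newton bases in [2]. The elementary identity behind Proposition 3.1 is used by Ainsworth and S\'anchez [1], who give a simple derivation of a different $O(n^2)$ solver, though not of this factorization. Reading elimination in terms of interpolation goes back to the origins of Neville elimination, surveyed by Gasca and M\"uhlbach [4]. The contribution here is to let the identity that performs the column operations also supply every row pivot. This replaces the minors of the first route, and the divided differences, symmetric functions and rescalings of the second.

Section 2 fixes the notation for Neville elimination. The factorization is proved in Section 3, followed by its uniqueness and the strict total positivity of $A$. Section 4 derives the algorithm, and Section 5 contains an example and some final remarks.

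\section{Basic facts on Neville elimination and total positivity}

All matrices are square of order $n+1$, with $n\ge1$. For $1\le j\le n$, we say that a matrix is {\it of type $j$, with multipliers} $\mu_{j+1},\ldots,\mu_{n+1}$, if it has the form
$$
\begin{pmatrix}
I_{j-1} & & & & \\
 & 1 & & & \\
 & -\mu_{j+1} & 1 & & \\
 & & \ddots & \ddots & \\
 & & & -\mu_{n+1} & 1
\end{pmatrix}. \eqno(2.1)
$$
Multiplying on the left by this matrix subtracts $\mu_i$ times row $i-1$ from row $i$, simultaneously for all $i>j$.

The {\it Neville elimination} of a matrix $M=M_1$ is defined as follows. Suppose that the first $j-1$ columns of $M_j$ vanish below the diagonal. The entries $(M_j)_{i,j}$ with $i\ge j$ are called {\it pivots}. If they are nonzero and $j\le n$, there is exactly one matrix $E_j$ of type $j$ such that the first $j$ columns of $M_{j+1}=E_jM_j$ vanish below the diagonal. Indeed, column $j$ is cleared precisely when
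$$
\mu_i=(M_j)_{i,j}/(M_j)_{i-1,j}\qquad (i>j), \eqno(2.2)
$$
and the earlier zeros are preserved because only rows with index at least $j$ are combined.

A real matrix is {\it strictly totally positive} if all its minors are positive. We recall the criterion of Gasca and Pe\~na [5]. It plays no part in the proof of the factorization and is used only in Corollary 3.4(c).

\medskip\noindent
{\bf Theorem 2.1.} A real square matrix $M$ is strictly totally positive if and only if the Neville eliminations of $M$ and $M^T$ can be carried out without row exchanges and all their pivots are positive.

\section{Bidiagonal factorization}

Fix nodes $0<x_1<\cdots<x_{n+1}<1$. We number the Bernstein polynomials of degree $n$ by the columns they occupy,
$$
B_j(x)=\binom{n}{j-1}x^{j-1}(1-x)^{n-j+1},\qquad j=1,\ldots,n+1,
$$
so that the Bernstein--Vandermonde matrix is $A=\big(B_j(x_i)\big)_{1\le i,j\le n+1}$.

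Given a set $S$ of at most $j-1$ nodes, replace one factor $x$ of $B_j$ by $(x-s)/(1-s)$ for each $s\in S$:
$$
B_j^S(x)=\binom{n}{j-1}x^{j-1-|S|}(1-x)^{n-j+1}\prod_{s\in S}\frac{x-s}{1-s}. \eqno(3.1)
$$
Thus $B_j^{\emptyset}=B_j$, and $B_j^S$ vanishes on $S$.

\medskip\noindent
{\bf Proposition 3.1.} If $|S|\le j-2$ and $s$ is a node not in $S$, then
$$
B_j^{S\cup\{s\}}=B_j^S-\frac{(n-j+2)\,s}{(j-1)(1-s)}\,B_{j-1}^S .
$$

\noindent
{\bf Proof.} Multiply the identity
$$
\frac{x-s}{1-s}=x-\frac{s}{1-s}\,(1-x)
$$
by $B_j^S(x)/x$, and use $\binom{n}{j-1}=\frac{n-j+2}{j-1}\binom{n}{j-2}$ in the last term. $\Box$

\medskip
Induction on $|S|$, for all $j$ at once, gives the following consequence.

\medskip\noindent
{\bf Corollary 3.2.} If $|S|\le j-1$, then $B_j^S-B_j$ is a linear combination of $B_1,\ldots,B_{j-1}$.

\medskip
For $1\le j\le i\le n+1$, define $p_{i,j}=B_j^S(x_i)$, where $S=\{x_{i-j+1},\ldots,x_{i-1}\}$ consists of the $j-1$ nodes preceding $x_i$. By (3.1),
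$$
p_{i,j}=\binom{n}{j-1}(1-x_i)^{n-j+1}\prod_{r=1}^{j-1}\frac{x_i-x_{i-r}}{1-x_{i-r}}>0. \eqno(3.2)
$$
We can now state the theorem of [8], including the formulae found in its proof.

\medskip\noindent
{\bf Theorem 3.3.} Let $A$ be the Bernstein--Vandermonde matrix with nodes $0<x_1<\cdots<x_{n+1}<1$. Then $A$ is nonsingular and
$$
A^{-1}=G_1G_2\cdots G_n\,D^{-1}\,F_nF_{n-1}\cdots F_1. \eqno(3.3)
$$
Here $F_j$ and $G_j^T$ are the bidiagonal matrices of type $j$ whose multipliers, for $i=j+1,\ldots,n+1$, are respectively the positive numbers
$$
m_{i,j}=\frac{p_{i,j}}{p_{i-1,j}}
=\frac{(1-x_i)^{n-j+1}(1-x_{i-j})\prod_{r=1}^{j-1}(x_i-x_{i-r})}
{(1-x_{i-1})^{n-j+2}\prod_{r=2}^{j}(x_{i-1}-x_{i-r})}, \eqno(3.4)
$$
$$
\widetilde m_{i,j}=\frac{(n-i+2)\,x_j}{(i-1)(1-x_j)}, \eqno(3.5)
$$
and $D$ is the diagonal matrix with positive entries
$$
p_{i,i}=\binom{n}{i-1}(1-x_i)^{n-i+1}\prod_{k<i}\frac{x_i-x_k}{1-x_k},\qquad i=1,\ldots,n+1. \eqno(3.6)
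$$

\noindent
{\bf Proof.} The closed forms in (3.4) and (3.6) are read off from (3.2). Put $F=F_n\cdots F_1$ and $G=G_1\cdots G_n$.

\smallskip
{\it Rows.} Let $A_1=A$ and $A_{j+1}=F_jA_j$. Suppose that the first $j-1$ columns of $A_j$ vanish below the diagonal, which is vacuous for $j=1$, and fix $i\ge j$. Since $A_j$ arises from $A$ by $j-1$ left multiplications by lower bidiagonal matrices with unit diagonal, its row $i$ is $\big(\lambda(B_1),\ldots,\lambda(B_{n+1})\big)$, where
$$
\lambda(f)=f(x_i)+\sum_{s\in S}c_sf(s),\qquad S=\{x_{i-j+1},\ldots,x_{i-1}\},
$$
for some constants $c_s$. By hypothesis $\lambda$ annihilates $B_1,\ldots,B_{j-1}$. Using Corollary 3.2, and then the vanishing of $B_j^S$ on $S$, we get
$$
(A_j)_{i,j}=\lambda(B_j)=\lambda(B_j^S)=B_j^S(x_i)=p_{i,j}. \eqno(3.7)
$$
If $j\le n$, then by (2.2) and (3.4) the first $j$ columns of $F_jA_j$ vanish below the diagonal, and the induction continues. Hence $FA=A_{n+1}$ is upper triangular. Its diagonal entries are the $p_{j,j}$, because $F_j,\ldots,F_n$ do not change row $j$.

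\smallskip
{\it Columns.} Let $S_k=\{x_1,\ldots,x_k\}$, with $S_0=\emptyset$. Multiplying on the right by $G_k$ subtracts $\widetilde m_{j,k}$ times column $j-1$ from column $j$, for all $j>k$. For these $j$, Proposition 3.1 says that $B_j^{S_{k-1}}-\widetilde m_{j,k}B_{j-1}^{S_{k-1}}=B_j^{S_k}$. So, by induction on $k$,
$$
(AG_1\cdots G_k)_{i,j}=B_j^{S_{\min(k,\,j-1)}}(x_i). \eqno(3.8)
$$
In particular $(AG)_{i,j}=B_j^{S_{j-1}}(x_i)=0$ for $i<j$, that is, $AG$ is lower triangular.

\smallskip
The matrix $(FA)G=F(AG)$ is now both upper and lower triangular. It has the same diagonal as $FA$, since $G$ is upper triangular with unit diagonal. Therefore $FAG=D$, which gives (3.3). $\Box$

\medskip
The further properties of the factorization noted in [8] follow from (3.7) and (3.8).

\medskip\noindent
{\bf Corollary 3.4.} Under the hypotheses of Theorem 3.3:
\begin{enumerate}
\item[(a)] The Neville eliminations of $A$ and $A^T$ need no row exchanges, and their multipliers are the $m_{i,j}$ and the $\widetilde m_{i,j}$, respectively. The pivots for $A$ are the $p_{i,j}$.
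\item[(b)] The factorization (3.3) is the only one in which $F_j$ and $G_j^T$ are of type $j$ for every $j$ and $D$ is diagonal.
\item[(c)] $A$ is strictly totally positive.
\end{enumerate}

\noindent
{\bf Proof.} (a) For $A$ this is (3.7). By (3.8), the first $k$ columns of $G_k^T\cdots G_1^TA^T$ vanish below the diagonal, and for $j\ge k$ the entry $(j,k)$ of $G_{k-1}^T\cdots G_1^TA^T$ is $B_j^{S_{k-1}}(x_k)>0$. Thus $G_1^T,\ldots,G_n^T$ are the successive steps of the elimination of $A^T$.

(b) Consider a second such factorization, marked with primes. Then $U=F_n'\cdots F_1'A=D'(G_1'\cdots G_n')^{-1}$ is upper triangular. The matrices $F_{j+1}',\ldots,F_n'$ are block diagonal with first block $I_j$, so their inverses fix the first $j$ columns of $U$. Hence the first $j$ columns of $F_j'\cdots F_1'A$ vanish below the diagonal. As the pivots are nonzero, (2.2) forces $F_j'=F_j$ for $j=1,\ldots,n$ in turn. The same argument applied to $A^T$ gives $G_j'=G_j$, and then $D'=D$.

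(c) All the pivots found in (a) are positive, so Theorem 2.1 applies. $\Box$

\section{The algorithm}

We keep the hypotheses of Theorem 3.3. The $O(n^2)$ method of [8] for solving $Ay=b$ consists in computing the factors in (3.3) and applying them to $b$. Formula (3.2) lets us organize the first stage around the single recurrence
$$
p_{i,1}=(1-x_i)^n,\qquad
p_{i,j+1}=\frac{(n-j+1)(x_i-x_{i-j})}{j\,(1-x_i)(1-x_{i-j})}\;p_{i,j}\quad(1\le j<i). \eqno(4.1)
$$
This gives $D$. Each $m_{i,j}=p_{i,j}/p_{i-1,j}$ then costs one division, and each $\widetilde m_{i,j}$ costs a bounded number of operations by (3.5). The second stage starts from $y=b$:

\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\>{\tt for} $j=1,\ldots,n$\\
\>\>{\tt for} $i=n+1,n,\ldots,j+1$: \quad $y_i\leftarrow y_i-m_{i,j}\,y_{i-1}$\\
\>{\tt for} $i=1,\ldots,n+1$: \quad $y_i\leftarrow y_i/p_{i,i}$\\
\>{\tt for} $j=n,n-1,\ldots,1$\\
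\>\>{\tt for} $i=j+1,\ldots,n+1$: \quad $y_{i-1}\leftarrow y_{i-1}-\widetilde m_{i,j}\,y_i$
\end{tabbing}

Both stages take $O(n^2)$ operations. Transposing (3.3) solves $A^Ty=b$ at the same cost.

As in [8], the first stage involves only products and quotients of integers and of the positive numbers $x_i$, $1-x_i$ and $x_i-x_k$ ($k<i$). Consequently, if the nodes are floating point numbers and no underflow or overflow occurs, the entries of the factors are computed with high relative accuracy.

\section{An example and final remarks}

{\bf Example 5.1.} Take $n=2$ and the nodes $\frac14,\frac12,\frac34$. Formulae (3.4) and (3.5) give
$$
m_{2,1}=\tfrac49,\quad m_{3,1}=\tfrac14,\quad m_{3,2}=\tfrac34,\qquad
\widetilde m_{2,1}=\tfrac23,\quad \widetilde m_{3,1}=\tfrac16,\quad \widetilde m_{3,2}=\tfrac12 .
$$
The matrix and the two triangular matrices of the proof are
$$
A=\frac1{16}\begin{pmatrix}9&6&1\\4&8&4\\1&6&9\end{pmatrix},\quad
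FA=\begin{pmatrix}\frac9{16}&\frac38&\frac1{16}\\[2pt]0&\frac13&\frac29\\[2pt]0&0&\frac13\end{pmatrix},\quad
AG=\begin{pmatrix}\frac9{16}&0&0\\[2pt]\frac14&\frac13&0\\[2pt]\frac1{16}&\frac13&\frac13\end{pmatrix},
$$
and $FAG=\mathrm{diag}(\frac9{16},\frac13,\frac13)$, in agreement with (3.6).

\medskip
The determinant formula from which [8] starts is now a consequence of the theorem. In the product of the numbers (3.6) the powers of each $1-x_k$ cancel, leaving
$$
\det A=\prod_{k=0}^n\binom nk\prod_{1\le k<i\le n+1}(x_i-x_k).
$$

Finally, apart from the assertions of positivity, the proof of Theorem 3.3 needs only that the nodes be distinct and that $x_1,\ldots,x_n$ differ from $1$. Indeed, $x_{n+1}$ belongs to none of the sets $S$ used, and these conditions make all the $p_{i-1,j}$ in (3.4) and all the $p_{i,i}$ nonzero (a factor with exponent zero is read as $1$). So (3.3)--(3.6) hold for any such complex nodes, and in particular for $0\le x_1<\cdots<x_{n+1}\le1$. Corollary 3.4 is not claimed in this generality. Repeated nodes are treated in [3], where the formulae of Theorem 3.3 and their analogues are the starting point for factorizations of singular matrices.

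\end{document}
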